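\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Learning Mixed Membership Communities\\ in Social Tagging Networks through Pair Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anandkumar and Sedghi gave a recovery guarantee for overlapping communities in a random hypergraph of users, tags and resources. We give a one-page proof that the communities can be learnt to this accuracy under their assumptions. The number of hyperedges through a resource and a second node is binomial, and its mean is an affine function of the inner product of their membership vectors. The largest counts therefore locate pure nodes, and the counts at a pure node give the memberships. The only tool is the scalar Bernstein inequality, and the error bound improves by a factor of $\sqrt k$ for $k$ communities. A separate, self-contained argument proves the original bound for the original tensor estimator.
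\end{abstract}

\section{Introduction}

A social tagging system, or folksonomy, records which user attached which tag to which resource. The records form a tripartite hypergraph, in which a node may take part in several communities. Anandkumar and Sedghi~\cite{AS} modeled this by the \emph{mixed membership stochastic folksonomy} (MMSF), and gave a guarantee for learning the memberships from one sample of the hypergraph.

Their method projects the data onto a singular subspace, finds pure resources by a rank test, whitens a tensor of $3$-star counts, and decomposes it by power iteration. Its analysis uses the Hanson--Wright and matrix Bernstein inequalities, subspace perturbation, and several results imported from the tensor analysis in~\cite{AGHK}.

In this paper we observe that the model can be learnt by counting. For a fixed user and resource, the tags are independent repetitions of one experiment, whose success probability reveals how much the two nodes overlap. Each overlap can thus be estimated on its own, with no linear algebra.

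\subsection{Summary of Results}

Suppose there are $\Theta(n)$ nodes of each type and $k$ communities, with connectivity $p$ inside a community and $q$ across communities. Let $\rho$ be the probability that a node is pure, and $\kappa$ the condition number of the second moment of a membership vector. The main theorem of~\cite{AS} bounds the $\ell_2$ error for each community by $\tilde O(\epsilon_*)$, where
\begin{equation}\label{eq:eps}
\epsilon_*:=\frac{\sqrt k\,p\,\kappa}{\sqrt\rho\,(p-q)^2}\ \ge\ \frac{\sqrt k}{\sqrt\rho\,(p-q)} .
\end{equation}

Theorem~\ref{thm:l2} gives error $O(\sqrt{\log n}/(p-q))=\tilde O(\epsilon_*/\sqrt k)$ for a counting estimator, over users, tags and resources together. It does not need the gap between pure and mixed nodes assumed in~\cite{AS}. Their $\ell_1$ bound follows by Cauchy--Schwarz, without their sparsity assumption (Theorem~\ref{thm:l1}). Section~\ref{sec:proof} contains the complete proof of both results.

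This simplification comes from changing the estimator, while the theorem in~\cite{AS} is phrased for the output of the tensor algorithm. We therefore also prove the bound $\tilde O(\epsilon_*)$ for that algorithm, rank test and power iteration included (Theorem~\ref{thm:tensor}). That proof is in the Appendix. It uses no result of~\cite{AS} or~\cite{AGHK}, and Theorems~\ref{thm:l2} and~\ref{thm:l1} do not depend on it.

\subsection{Related Work}

The model and the target bounds are from~\cite{AS}, which builds on the mixed membership blockmodel of Airoldi et al.~\cite{ABFX} and the tensor method of Anandkumar, Ge, Hsu and Kakade~\cite{AGHK}. Agterberg and Zhang~\cite{AZ} treat a more general tensor model with well-conditioned memberships. They combine a leave-one-out analysis of higher-order orthogonal iteration with the successive projection algorithm~\cite{GV}. Park and Arroyo~\cite{PA} use spectral embedding and corner search for multilayer networks.

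Both ingredients of our method have precedents. The table of pair counts is known as the similarity matrix in work on hypergraph blockmodels, where it is the input to spectral and semidefinite methods~\cite{ALS,KBG,GJ}. Pure nodes serve as anchors in separable factorization and topic models~\cite{DS,AGM}, and in spectral methods for graphs~\cite{JKL,MSC}. Our selection rule is closest to that of Bing, Bunea, Ning and Wegkamp~\cite{BBNW}, who detect pure variables from the largest entries of a covariance matrix. What we add is that the pair counts of the MMSF estimate the membership inner products accurately entry by entry, so that no denoising or inversion is needed.

In the Appendix, the treatment of power iteration follows the pattern of~\cite{AGHKT,AGHK}, and the closing remark on thresholding adapts an argument of~\cite{AGHK}.

\section{Mixed Membership Model for Folksonomies}

\paragraph{Setup:} Let $U,T,R$ be the sets of users, tags and resources. Let $n$ be the size of the smallest, and $N=O(n)$ the total number of nodes. Each node $v$ has a membership vector $\pi_v$, a probability vector in $\R^k$ with $k\ge2$. These vectors are independent copies of a random vector $\pi$. A node is \emph{pure} if $\pi_v$ is a basis vector $e_i$, and \emph{mixed} otherwise.

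Given the memberships, the triples $(u,t,r)\in U\times T\times R$ are treated independently, as follows.
\begin{itemize}
\item Draw contexts $z_u\sim\pi_u$, $z_t\sim\pi_t$, $z_r\sim\pi_r$ in $[k]$, independently and afresh for this triple.
\item Toss a user coin with bias $P(z_u,z_r)$ and, independently, a tag coin with bias $\tilde P(z_t,z_r)$.
\item Include the hyperedge $\{u,t,r\}$ if both coins succeed.
\end{itemize}
As in the theorems of~\cite{AS}, the communities are balanced and the connectivity is homogeneous:
\[
\E[\pi]=\one/k,\qquad \Pbb[\pi=e_i]=\rho/k,\qquad P=\tilde P=(p-q)I+q\one\one^\top,\qquad 0\le q<p\le1.
\]

\section{Proposed Method}

\paragraph{Notation:} Put $d:=p-q$ and $\mu:=q+d/k$. The matrix $\Pi$ has the vectors $\pi_v$ as columns, $\Pi_S$ keeps the columns in $S$, and $\Pi^i$ is the $i$th row. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_j$ for the $j$th largest singular value.

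\paragraph{Pair counts:} For $v\in U\cup T$ and $r\in R$, let $\deg(v,r)$ count the hyperedges containing both nodes. The number of candidates is $m_v:=|T|$ for a user and $m_v:=|U|$ for a tag. Define
\[
Z(v,r):=\frac1d\left(\frac{\deg(v,r)}{m_v\,\mu}-q\right),\qquad s_{vr}:=\inner{\pi_v,\pi_r}.
\]
We will see that $Z(v,r)$ estimates $s_{vr}$. The latter equals $1$ exactly when the two nodes are pure in the same community, which suggests Algorithm~\ref{alg:count}.

\begin{algorithm}[h]
\caption{Learning memberships from pair counts}\label{alg:count}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,k$}
\STATE Call $r\in R$ \emph{eligible} if $Z(u_j,r)<1/2$ for all $j<i$.
\STATE Let $(u_i,r_i)$ maximize $Z(u,r)$ over users $u$ and eligible resources $r$.
\STATE Set $\tilde\Pi(i,r):=Z(u_i,r)$ for all $r\in R$, and $\tilde\Pi(i,v):=Z(v,r_i)$ for all $v\in U\cup T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

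The cost is one pass over the hyperedges and $O(kn^2)$ further operations. Like~\cite{AS}, we take the connectivity to be known. A remark at the end of Section~\ref{sec:proof} removes this requirement.

\section{Analysis of the Learning Algorithm}

\paragraph{Notation:} The symbol $\tilde O$ hides powers of $\log n$. With high probability (w.h.p.) means with probability at least $1-n^{-c}$, for any fixed $c$ and large $n$. We put $L:=C_0\log n$, with $C_0$ a constant large enough in terms of $c$. All guarantees hold up to one relabeling of the communities.

\subsection{Assumptions}

Let $\Sigma:=\E[\pi\pi^\top]$ have least eigenvalue $\sigma$ and condition number $\kappa$. This matrix is symmetric and nonnegative with row sums $1/k$, so $\sigma=1/(k\kappa)$. We assume the separation condition of~\cite{AS}, in which a single logarithmic factor is enough:
\begin{equation}\label{eq:sep}
\frac{(p-q)^2}{p}\ge\frac{\sqrt k\,\log n}{\sqrt{n\rho}\;\sigma},\qquad\text{equivalently}\qquad k\epsilon_*\log n\le\sqrt n .
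\end{equation}
Their additional lower bound on $n$ is not needed. By~\eqref{eq:eps}, condition~\eqref{eq:sep} gives $n\rho d^2\ge k^3\log^2n$. Theorem~\ref{thm:l2} uses only the weaker consequences
\begin{equation}\label{eq:weak}
nd^2\ge400k^2L,\qquad n\rho\ge kL .
\end{equation}

\subsection{Guarantees}

\begin{theorem}[$\ell_2$ recovery]\label{thm:l2}
Under~\eqref{eq:weak}, and hence under~\eqref{eq:sep}, the output of Algorithm~\ref{alg:count} satisfies w.h.p.
\[
\epsilon_\pi:=\max_{i\in[k]}\|\tilde\Pi^i-\Pi^i\|\le\frac{24}{p-q}\sqrt{\frac{LN}{n}}=\tilde O\!\left(\frac{\epsilon_*}{\sqrt k}\right).
\]
\end{theorem}

\begin{theorem}[$\ell_1$ recovery]\label{thm:l1}
Assume~\eqref{eq:sep}. Obtain $\hat\Pi$ from $\tilde\Pi$ by zeroing the entries below a threshold $\tau\ge0$ with $\tau=\tilde O(\epsilon_*k/n)$. Then w.h.p.
\[
\max_{i\in[k]}\|\hat\Pi^i-\Pi^i\|_1=\tilde O\!\left(\epsilon_*\sqrt{\frac nk}\right)=\tilde O\!\left(\frac{\sqrt n\,p\,\kappa}{\sqrt\rho\,(p-q)^2}\right).
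\]
\end{theorem}

For the tensor algorithm we restore the gap assumption of~\cite[Section 4.1]{AS}. We read it as saying that every mixed resource has $\max_i\pi_r(i)\le1-g$, for a constant $g>0$.

\begin{theorem}[$\ell_2$ recovery by the tensor method]\label{thm:tensor}
Under~\eqref{eq:sep} and the gap assumption, the algorithm of~\cite{AS}, with the settings in Appendix~\ref{app:alg}, has w.h.p.\ an $\ell_2$ error of $O(\epsilon_*\sqrt{\log n})$ in every row before thresholding.
\end{theorem}

\section{Proof of Theorems~\ref{thm:l2} and~\ref{thm:l1}}\label{sec:proof}

\subsection{Analysis of Pair Counts under MMSF}

\begin{proposition}[Law of a pair count]\label{prop:law}
Given $\pi_v$ and $\pi_r$, the count $\deg(v,r)$ is binomial with $m_v$ trials and success probability $\mu(q+ds_{vr})$.
\end{proposition}

\begin{proof}
By symmetry let $v$ be a user. We do not condition on the memberships of the tags. The triples $(v,t,r)$, $t\in T$, are then independent, since each has its own $\pi_t$, contexts and coins. As $\E[\pi_t]=\one/k$, the context $z_t$ is uniform. So the tag coin succeeds with probability $\mu$, whatever $z_r$ and the user coin are. The user coin succeeds with probability $\pi_v^\top P\pi_r=q+ds_{vr}$.
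\end{proof}

\subsection{Perturbation Analysis}

Let $\Xi$ be a sum of independent $[0,1]$-valued variables with $\E\,\Xi\le\nu$. Bernstein's inequality states that $\Pbb[|\Xi-\E\,\Xi|>t]\le2\exp(-t^2/(2\nu+2t/3))$. In particular,
\begin{equation}\label{eq:bern}
\Pbb\big[|\Xi-\E\,\Xi|>2\sqrt{\nu L}\big]\le2e^{-L}\qquad\text{if }\nu\ge L.
\end{equation}
Put $\delta:=\frac2d\sqrt{L/n}$ and $\beta:=\delta\sqrt{2k}$. By~\eqref{eq:weak}, $\delta\le1/(10k)$ and $\beta\le1/10$.

\begin{lemma}[Concentration]\label{lem:conc}
W.h.p.\ the following hold for all $v\in U\cup T$, $r\in R$, $j\in[k]$ and $S\in\{U,T,R\}$:
\begin{enumerate}
\item[(a)] $|Z(v,r)-s_{vr}|\le\delta\sqrt{1+ks_{vr}}\le\beta$;
\item[(b)] $\sum_{x\in S}\pi_x(j)\le3|S|/k$;
\item[(c)] $S$ contains a pure node of community $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply~\eqref{eq:bern} to $\deg(v,r)$ with $\nu=m_v\mu^2(1+ks_{vr})$. This bounds the mean in Proposition~\ref{prop:law} because $q\le\mu$ and $d\le k\mu$, and $\nu\ge nd^2/k^2\ge L$. Then divide by $m_v\mu d$. For (b), apply~\eqref{eq:bern} with $\nu=|S|/k$. Statement (c) fails with probability at most $(1-\rho/k)^n\le e^{-L}$. Take a union bound over these $O(n^2)$ events.
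\end{proof}

The rest of the argument is deterministic, given (a)--(c).

\subsection{Analysis of Pure Node Selection}

Say that a node $x$ is an \emph{$i$-anchor} if $\pi_x(i)\ge1-2\beta$.

\begin{lemma}[Success of the selection]\label{lem:anchor}
After relabeling the communities, $u_i$ and $r_i$ are $i$-anchors for every $i$.
\end{lemma}

\begin{proof}
Assume this for all $j<i$. By (c), take a user $u$ and a resource $r$ that are pure in the same unused community. For $j<i$ we have $Z(u_j,r)\le2\beta+\beta<1/2$, so $r$ is eligible. Hence $Z(u_i,r_i)\ge Z(u,r)\ge1-\beta$, and
\[
\inner{\pi_{u_i},\pi_{r_i}}\ge1-2\beta.
\]
An inner product of probability vectors is at most the largest entry of either one, so $u_i$ and $r_i$ are both anchors. They share their community, since anchors of different communities have inner product at most $4\beta<1-2\beta$. If this community were some $j<i$, then $Z(u_j,r_i)\ge(1-2\beta)^2-\beta>1/2$, and $r_i$ would not be eligible. So it is new, and we label it $i$.
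\end{proof}

\subsection{Reconstruction}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Fix $i$ and $S\in\{U,T,R\}$. Let $a$ be the $i$-anchor used for $S$, namely $u_i$ if $S=R$ and $r_i$ otherwise. By (a) and (b),
\[
\|\tilde\Pi_S^i-\pi_a^\top\Pi_S\|^2\le\delta^2\sum_{x\in S}\big(1+k\inner{\pi_a,\pi_x}\big)\le4\delta^2|S|.
\]
By Lemma~\ref{lem:anchor} and (b),
\[
\|\pi_a^\top\Pi_S-\Pi_S^i\|\le\|\pi_a-e_i\|_1\max_j\|\Pi_S^j\|\le4\beta\sqrt{3|S|/k}\le10\delta\sqrt{|S|}.
\]
The error on $S$ is thus at most $12\delta\sqrt{|S|}$. Summing squares over the three sets gives $\epsilon_\pi\le12\delta\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Thresholding adds at most $\tau$ to the error of an entry, so $\|\hat\Pi^i-\Pi^i\|_1\le\sqrt N\epsilon_\pi+N\tau$. Both terms are $\tilde O(\epsilon_*\sqrt{n/k})$, the first by Theorem~\ref{thm:l2} and the second because $n\ge k^3$.
\end{proof}

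\paragraph{Remark (unknown $p$ and $q$):} Within each of the tables $U\times R$ and $T\times R$, rescale the counts affinely to have minimum $0$ and maximum $1$. This computes $Z':=(Z-Z_{\min})/(Z_{\max}-Z_{\min})$ without using $p$ or $q$. By (a) and (c), $|Z_{\max}-1|\le\beta$ and $-2\delta\le-\delta-k\delta^2/4\le Z_{\min}\le\delta$. Therefore
\[
|Z'(v,r)-s_{vr}|\le\frac{\delta\sqrt{1+ks_{vr}}+2\delta+\beta s_{vr}}{1-\beta-\delta}\le6\delta\sqrt{1+ks_{vr}}.
\]
The proof then applies to $Z'$, with the constants $400$ and $24$ multiplied by $36$ and $6$.

\section{Conclusion}

In the MMSF, the third node of a hyperedge supplies repeated measurements of the overlap between the other two. This is enough to recover all memberships, with a smaller error bound than that of~\cite{AS}. The argument uses homogeneous connectivity and a common membership distribution, the setting in which the theorems of~\cite{AS} are stated. That paper also mentions an extension to general full-rank connectivity matrices, which we do not address.

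\appendix
\section*{Appendix}

\section{The Tensor Algorithm}\label{app:alg}

Let $\hG$ be the $|U||T|\times|R|$ matrix of hyperedge indicators. Subscripts select rows or columns, and $\mat(\cdot)$ reshapes a column into a $|U|\times|T|$ matrix. Independently of the data, split $R$ into halves $X,Y$, and choose disjoint product sets $A,B,C\subset U\times T$ with all sides of size $\Theta(n)$.

\paragraph{Rank test:} Let $M\Lambda V^\top$ be the rank-$k$ SVD of $\hG_Y$, and $Q:=MM^\top$. Accept $x\in X$ if $\mat(Q\hG_x)$ has $\sigma_1>\tau_1$ and $\sigma_2<\tau_2$. Repeat with $X$ and $Y$ exchanged, and call the accepted sets $X',Y'$. We take
\[
\tau_1=\tau_2=gb/4,\qquad b:=nd^2\sigma/k.
\]

\paragraph{Whitened $3$-star tensor:} Let $m:=|Y'|$. For $D\in\{A,B,C\}$, let $M_D\Lambda_DV_D^\top$ be the rank-$k$ SVD of $\hG_{D,Y'}$. Put
\[
W_D:=\sqrt{m/k}\;V_A^\top V_D\Lambda_D^{-1}M_D^\top,\qquad y_r^D:=W_D\hG_{D,r},\qquad
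\Tc:=\frac k{|X'|}\sum_{r\in X'}y_r^A\otimes y_r^B\otimes y_r^C .
\]
Here $V_A^\top V_D$ is the symmetrization matrix. The powers of $k$ only scale the eigenvalues to be near $1$.

\paragraph{Power iteration:} In round $i=1,\dots,k$, the deflated tensor at a unit vector $\theta$ is
\[
\Tc_\theta:=\Tc-\sum_{j\in\mathcal D(\theta)}\hat\lambda_j\hat\phi_j^{\otimes3},\qquad
\mathcal D(\theta):=\{j<i:|\hat\lambda_j\inner{\theta,\hat\phi_j}|>1/2\}.
\]
The \emph{value} of $\theta$ is $\Tc_\theta(\theta,\theta,\theta)$, and a \emph{step} replaces $\theta$ by the normalization of $\Tc_\theta(I,\theta,\theta)$. Run $\lceil\log_2n\rceil$ steps from each normalized $y_r^A$, $r\in R$, discarding runs that meet the zero vector. Take the endpoint of largest value and run as many steps again. The result is $\hat\phi_i$, and its value is $\hat\lambda_i$.

\paragraph{Output:} Set $\tilde\Pi(i,r):=\hat\lambda_i^{-1}\inner{\hat\phi_i,y_r^A}$ for $r\in R$.

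\paragraph{Remark:} We have fixed three points in the description in~\cite{AS}. First, the thresholds and the number of steps are parameters there, and the values above are our choice. In particular, $\tau_2$ need not lie in the range given by their rank test lemma. Second, we obtain independent data for whitening by splitting the centers of the stars, as in~\cite{AGHK}. Third, their procedure outputs resource memberships only. For a user or tag $v$ we output $Z(v,r_i)$, where $r_i\in X'$ maximizes $\tilde\Pi(i,\cdot)$.

\section{Perturbation Analysis: Proof of Theorem~\ref{thm:tensor}}

\paragraph{Notation:} We write $\lesssim$ for inequality up to a constant. For arrays, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. Put $\eta:=\epsilon_*\sqrt{L/n}$, so that $k\eta=o(1)$ by~\eqref{eq:sep}. Since $\Sigma\succeq(\rho/k)I$, we have $\kappa\le1/\rho$. Substituting $\sigma=1/(k\kappa)$ gives
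\begin{equation}\label{eq:small}
\frac{L}{nd^2\sigma^3}\le\frac{p^2L}{nd^4\sigma^3}\le(k\eta)^2=o(1),\qquad\qquad\frac{L}{n\rho d^2\sigma}\le\eta^2 .
\end{equation}
Let $F:=\Pi_U^\top P$ and $\tilde F:=\Pi_T^\top P$, and define $H$ by $\mat(Hw)=F\Diag(w)\tilde F^\top$. Given $\Pi$, the entries of $\hG$ are independent, and conditioning on $z_r$ shows that its mean is $H\Pi_R$. Put $E:=\hG-H\Pi_R$. Let $Q_0$ be the orthogonal projection onto $\range(H)$, and $Q_1:=I-Q_0$.

\subsection{Concentration of Graph Moments}

\begin{lemma}[Spectral bounds]\label{lem:spec}
W.h.p.\ the following hold, for all vectors $a\in\R^k$ and $c\in\R^{R}$.
\begin{enumerate}
\item[(i)] If $S$ is one of $U,T,R,X,Y$ or a side of $A,B,C$, then $\Pi_S\Pi_S^\top\succeq|S|\Sigma/2$ and $\|\Pi_S\|^2\le3|S|/k$.
\item[(ii)] For $D\in\{U\times T,A,B,C\}$ we have $h_D:=\sigma_k(H_D)\gtrsim n\max(d^2\sigma,\ \mu d\sqrt\sigma)$. Also $\|Ha\|\gtrsim n\mu^2|\one^\top a|$.
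\item[(iii)] $\|E\|\lesssim n\mu\sqrt L$.
\item[(iv)] $\|\mat(Ec)\|+\|Q_0Ec\|\lesssim\sqrt n\,\|c\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the inequalities stated in Appendix~\ref{app:std}.

(i) Apply the matrix Chernoff bound to the matrices $\Sigma^{-1/2}\pi_v\pi_v^\top\Sigma^{-1/2}$, whose norms are at most $1/\sigma=o(n/L)$. For the upper bound, the row sums of $\Pi_S\Pi_S^\top$ are those of $\Pi_S$, which are bounded as in Lemma~\ref{lem:conc}(b).

(ii) Since $\Sigma\succeq\sigma I$ and $\Sigma\succeq\E[\pi]\E[\pi]^\top$, we have $2P\Sigma P\succeq d^2\sigma I+\mu^2\one\one^\top$. For $D=S\times S'$, the matrix $H_D^\top H_D$ is the entrywise product of $P\Pi_S\Pi_S^\top P$ and $P\Pi_{S'}\Pi_{S'}^\top P$. By (i) and the Schur product theorem, it dominates a constant times
\[
n^2\big[(d^4\sigma^2+2\mu^2d^2\sigma)I+\mu^4\one\one^\top\big].
\]

(iii) The columns of $F$ and $\tilde F$ have sums $O(n\mu)$, so those of $H\Pi_R$ have sums $O(n^2\mu^2)$. The rows of $H\Pi_R$ have sums at most $|R|p^2\le|R|k^2\mu^2=O(n^2\mu^2)$. These sums bound the variance parameter in the matrix Bernstein inequality, applied with one summand for each entry of $E$.

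(iv) Both bounds concern the maximum of a multilinear form over at most three unit spheres of dimension $O(n)$. Passing to $\frac16$-nets leaves $e^{O(n)}$ points and loses a factor of at most $2$. Apply Hoeffding's inequality at each point.
\end{proof}

Hoeffding's inequality also shows that if $M$ has $k$ orthonormal columns and is independent of the column $E_r$ given $\Pi$, then
\begin{equation}\label{eq:proj}
\Pbb\big[\|M^\top E_r\|>\sqrt{kL}\big]\le2ke^{-2L}.
\end{equation}

\subsection{Analysis of Rank Test}

\begin{lemma}[Success of the rank test]\label{lem:rank}
W.h.p.\ the test accepts exactly the pure resources.
\end{lemma}

\begin{proof}
Write $h:=\sigma_k(H)$. By Lemma~\ref{lem:spec} and~\eqref{eq:small}, $\sigma_k(H\Pi_Y)\gtrsim h\sqrt{n\sigma}$ is of larger order than $\|E\|$. By Weyl's inequality, $\zeta:=\|E\|\|\Lambda^{-1}\|$ satisfies
\[
\zeta\lesssim\frac{\|E\|}{h\sqrt{n\sigma}},\qquad\zeta^2\lesssim\frac{L}{nd^2\sigma^2}=o(\sigma).
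\]
From $M=\hG_YV\Lambda^{-1}$ we get $\|Q_1M\|\le\zeta$. From $V=\hG_Y^\top M\Lambda^{-1}$, each unit vector in $\range(V)$ is within $\zeta$ of the row space of $\Pi_Y$. So for $x\in X$ there is $c\in\range(V)$ with $\Pi_Yc=\pi_x$ and $\|c\|\lesssim(n\sigma)^{-1/2}$. Put $f:=E_Yc$. Then $\|f\|\lesssim\mu\sqrt{nL/\sigma}=o(nd^2\sigma)$ by~\eqref{eq:small}.

The vector $\hG_Yc=H\pi_x+f$ is fixed by $Q$. Therefore $Q\hG_x=H\pi_x+f-Qf+QE_x=H(\pi_x+a)+\omega$, where $a$ and $\omega$ are defined by
\[
Ha=-Q_0QQ_1f,\qquad\omega=f-QQ_0f-Q_1QQ_1f+QE_x .
\]
By Lemma~\ref{lem:spec}(iv), \eqref{eq:proj} and~\eqref{eq:small},
\[
\|\mat(\omega)\|\lesssim\sqrt n\|c\|+\zeta^2\|f\|+\sqrt{kL}=o(nd^2\sigma^2)=o(b).
\]
Also $\|Ha\|\le\zeta\|f\|\lesssim n\mu^2L/(h\sigma)$, so Lemma~\ref{lem:spec}(ii) gives
\[
\|a\|+|\one^\top a|\lesssim\frac{n\mu^2L}{h^2\sigma}+\frac{L}{h\sigma}\lesssim\frac{L}{nd^2\sigma^2}=o(\sigma).
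\]
Thus the tested matrix is $F\Diag(w)\tilde F^\top+o(b)$, with $w:=\pi_x+a$.

By Lemma~\ref{lem:spec}(i), $\sigma_k(F)\sigma_k(\tilde F)\ge kb/2$. If $x$ is mixed, two entries of $\pi_x$ are at least $g/k$. Then $\sigma_2\ge gb/2-o(b)$, and $x$ is rejected. If $x$ is pure, the same bound gives $\sigma_1\ge kb/2-o(b)>\tau_1$. In this case $K:=\Diag(w)-ww^\top/(\one^\top w)$ satisfies $K\one=0$ and $\|K\|\lesssim\|a\|+|\one^\top a|=o(\sigma)$. So $F\Diag(w)\tilde F^\top$ differs from a rank-one matrix by $FK\tilde F^\top=d^2\Pi_U^\top K\Pi_T=o(b)$, and $x$ is accepted. The same argument applies to $Y$.
\end{proof}

It now suffices to analyze the remaining steps with $X',Y'$ defined as the true sets of pure nodes in $X,Y$. These depend only on $\Pi$. By~\eqref{eq:bern} and~\eqref{eq:small}, w.h.p.\ each has size $\Theta(n\rho)$, with a fraction $(1+O(\eta))/k$ in every community.

\subsection{Analysis of the Tensor Method}

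Put $\xi:=\sqrt k\,\eta$, and note that $\sqrt k\,\xi=o(1)$ and $\xi\ge n^{-1/2}$.

\begin{lemma}[Whitened tensor]\label{lem:white}
W.h.p.\ there is an orthogonal matrix $\Phi=[\phi_1,\dots,\phi_k]$ such that, for $D\in\{A,B,C\}$ and $r\in X'$,
\[
\|W_D\|\lesssim1/h_D,\qquad W_DH_D=\Phi+O(\xi),\qquad y_r^D=\Phi\pi_r+O(\xi),\qquad\Tc=\sum_i\phi_i^{\otimes3}+O(\xi).
\]
\end{lemma}

\begin{proof}
The matrix $J:=\sqrt{k/m}\,\Pi_{Y'}$ has $JJ^\top=I+O(\eta)$. By Lemma~\ref{lem:spec} and~\eqref{eq:small}, $\|E\|\lesssim\xi h_D\sqrt{m/k}$. Weyl's inequality then gives $\|\Lambda_D^{-1}\|\lesssim\sqrt{k/m}/h_D$, which proves the first claim. With $\Psi_D:=\sqrt{m/k}\,\Lambda_D^{-1}M_D^\top H_D$, it also gives
\[
V_D^\top=\Lambda_D^{-1}M_D^\top\hG_{D,Y'}=\Psi_DJ+O(\xi).
\]
Hence $\|\Psi_D\|=O(1)$ and $V_D^\top V_{D'}=\Psi_D\Psi_{D'}^\top+O(\xi)$. Taking $D'=D$ shows that each $\Psi_D$ is within $O(\xi)$ of an orthogonal matrix. Let $\Phi$ be the one for $A$. Then
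\[
W_DH_D=V_A^\top V_D\Psi_D=\Psi_A\Psi_D^\top\Psi_D+O(\xi)=\Phi+O(\xi).
\]
For $r\in X'$ we have $y_r^D=W_DH_D\pi_r+W_DE_{D,r}$. By~\eqref{eq:proj} and~\eqref{eq:small},
\[
\|W_DE_{D,r}\|\lesssim\sqrt{kL}/(nd^2\sigma)\le\sqrt k\,\eta^2\le\xi/k.
\]
This proves the third claim, and shows that dropping these noise terms changes $\Tc$ by $O(\xi)$. What remains is a diagonal tensor with entries $1+O(\eta)$, multiplied in each mode by a matrix $\Phi+O(\xi)$. The last claim follows, since the norm of a diagonal tensor is its largest absolute entry.
\end{proof}

\begin{lemma}[Power iteration]\label{lem:power}
On the event of Lemma~\ref{lem:white}, after relabeling, $\hat\phi_i=\phi_i+O(\xi)$ and $\hat\lambda_i=1+O(\xi)$ for all $i$.
\end{lemma}

\begin{proof}
Choose $\gamma=\Theta(\xi)$ with $\gamma\ge\xi$ and $\gamma\ge\|\Tc-\sum_i\phi_i^{\otimes3}\|$. We show by induction on $i$ that $\|\hat\phi_i-\phi_i\|\le5\gamma$ and $|\hat\lambda_i-1|\le16\gamma$. Write $\theta_j:=\inner{\theta,\phi_j}$.

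Suppose that a unit vector $\theta$ is at distance $\Delta\le1/10$ from some $\phi_l$ with $l\ge i$. Then $\mathcal D(\theta)$ is empty, and
\[
\|\Tc(I,\theta,\theta)-\phi_l\|\le\Big\|\sum_j\theta_j^2\phi_j-\phi_l\Big\|+\gamma\le2\Delta^2+\gamma.
\]
Normalizing at most doubles this, so the next distance is at most $\Delta/2+2\gamma$. After $\lceil\log_2n\rceil$ steps the distance is at most $5\gamma$, and the value is within $16\gamma$ of $1$. Lemma~\ref{lem:white} provides such a starting point, so the best endpoint has value at least $1-o(1)$.

Let $\theta$ be that endpoint. The matrices $[\hat\phi_j]_{j\in\mathcal D(\theta)}$ and $[\phi_j]_{j\in\mathcal D(\theta)}$ differ by at most $5\gamma\sqrt k=o(1)$. Hence $\Tc_\theta=\sum_{l\notin\mathcal D(\theta)}\phi_l^{\otimes3}+o(1)$, and $\sum_{l\notin\mathcal D(\theta)}\theta_l^3\ge1-o(1)$. As $\sum_l\theta_l^2=1$, some $l\notin\mathcal D(\theta)$ has $\theta_l\ge1-o(1)$. An index $l<i$ with this property would belong to $\mathcal D(\theta)$, so $l\ge i$. Relabel it $i$, and apply the previous paragraph to the final run.
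\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
We have $\tilde\Pi_R^i=\hat\lambda_i^{-1}\hat\phi_i^\top W_A(H_A\Pi_R+E_A)$. The last two lemmas give $\hat\lambda_i^{-1}\hat\phi_i^\top W_AH_A=e_i^\top+O(\xi)$. By Lemma~\ref{lem:spec} and~\eqref{eq:small},
\[
\|\tilde\Pi_R^i-\Pi_R^i\|\lesssim\xi\|\Pi_R\|+\frac{\|E\|}{h_A}\lesssim\eta\sqrt n+\frac{\sqrt L}{d\sqrt\sigma}\lesssim\eta\sqrt n=\epsilon_*\sqrt L .
\]
For $r\in X'$ the same lemmas give $\tilde\Pi(i,r)=\pi_r(i)+o(1)$, so $r_i$ is pure in community $i$. The error on users and tags is then $O(\sqrt L/d)$, by the first display in the proof of Theorem~\ref{thm:l2}.
\end{proof}

\paragraph{Remark (thresholding):} The $\ell_1$ bound also holds for the tensor estimator, under the sparsity assumption of~\cite{AS} and with a larger threshold than theirs. Let $\epsilon$ be the bound in Theorem~\ref{thm:tensor}, and put $\tau:=\epsilon k/n$ and $t:=\epsilon\sqrt{k/n}$. The assumption is $\Pbb[\pi(i)\ge\tau]\lesssim k^{-1}\log(1/\tau)$, so $S:=\{v:\pi_v(i)\ge\tau\}$ has size $\tilde O(n/k)$ w.h.p. Zero the entries below $\tau+t$. An entry with error $e$ then has error at most $|e|+\tau+t$ inside $S$, and at most $\tau+e^2/t$ outside. The total is at most $\epsilon\sqrt{|S|}+t|S|+N\tau+\epsilon^2/t=\tilde O(\epsilon\sqrt{n/k})$.

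\section{Standard Concentration Bounds}\label{app:std}

These are used only for Theorem~\ref{thm:tensor}. In each, the summands $X_j$ are independent.

\paragraph{Hoeffding:} If the $X_j$ are centered Bernoulli variables and $\sum_ja_j^2\le1$, then $\Pbb[|\sum_ja_jX_j|>t]\le2e^{-2t^2}$.

\paragraph{Matrix Chernoff~\cite{Tropp}:} If the $X_j$ are positive semidefinite $k\times k$ matrices with $\|X_j\|\le\alpha$ and $\sum_j\E X_j=\ell I$, then $\Pbb[\sigma_k(\sum_jX_j)\le\ell/2]\le ke^{-\ell/(8\alpha)}$.

\paragraph{Matrix Bernstein~\cite{Tropp}:} Let the $X_j$ be centered $n_1\times n_2$ matrices with $\|X_j\|\le1$. If $\nu$ bounds both $\|\sum_j\E X_jX_j^\top\|$ and $\|\sum_j\E X_j^\top X_j\|$, then $\Pbb[\|\sum_jX_j\|\ge t]\le(n_1+n_2)\exp(-t^2/(2\nu+2t/3))$.

\end{document}
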